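# Optimal Reweighted Stochastic Learning from Sparse Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual averaging methods for sparse high-dimensional inputs keep a few numbers per feature and discard the examples. Reweighting is one way of getting more out of those numbers. We determine how far this idea, or any other, can go. The inputs are random with $r$ non-zero entries among $d$ features, the weights follow a known prior, and the number of examples is proportional to $d$. We prove that a Bayesian form of reweighted dual averaging is asymptotically optimal among *all* learners whose memory is a vanishing fraction of the size of the data. It is optimal simultaneously for $l_0$-penalized error, support recovery and test error. For bounded $r$ this holds for every finite observation model, non-uniform feature frequencies and any fixed number of passes. For $1\ll r\ll d$ it holds for one pass of probit classification. In both cases we give the exact optimal risk. The lower bounds are unconditional and allow unlimited computation.

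*Keywords:* stochastic learning, dual averaging, sparse inputs, $l_0$ penalty, memory lower bounds, belief propagation.

## 1. Introduction

A document or a URL touches only a small part of a very large dictionary of features. The usual stochastic learners for such data, among them Regularized Dual Averaging (RDA) [2], update a short record for each feature they meet and then drop the example.

Jumutc and Suykens [1] make the regularizer of RDA depend on the iterates, so that it imitates the $l_0$ penalty. They prove regret bounds for the reweighted objectives. Their experiments, however, measure test error, sparsity and recovery of the relevant features, and no method is best throughout. This leaves a basic question. What is the best performance on these measures that can be reached without storing the data, and does a scheme with per-feature records reach it?

An example says something about each of its features separately, and also about their joint values. A per-feature scheme loses the second kind of information. A general learner could try to keep it by sketching, hashing or coding across features.

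We show that such attempts gain nothing unless the memory is of the same order as the whole data set. The reason is that a dependence among the weights of an example *identifies its features*. A learner that remembers the dependence therefore remembers their addresses, and the addresses make up nearly all the bits of a sparse data set.

Section 2 reviews earlier work. Section 3.1 fixes the model, Sections 3.2 and 3.3 treat bounded $r$, and Sections 3.4 and 3.5 treat growing $r$. Section 4 solves two examples and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Related work

The update rules below are known. Algorithm 1 is assumed density filtering [3] in its first pass. In later passes it is expectation propagation [4], that is, belief propagation with a serial schedule [5]. Algorithm 2 is a mini-batch form of Bayesian online learning [3, 6]. Its differential equation was derived for dense inputs in [6, 7].

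Optimality of such rules has been studied within restricted classes. Manoel et al. [8] characterize, for dense inputs, the best procedure that passes only marginals from one mini-batch to the next. Wu et al. [9] prove lower bounds for streaming community detection algorithms that are local by definition. We assume neither restriction.

Another line of work bounds arbitrary learners with limited memory. It covers sparse regression with sublinear memory [10], parity-like problems [11], detection of planted structures [12] and regression with dense Gaussian inputs [13, 14]. The second preprint in [14] also proceeds by bounding the information in a message computed from a block of examples. These results give orders of magnitude rather than the optimal error. For worst-case sparse instances, streaming lower bounds for approximate constraint satisfaction reach linear memory [15, 16], and $\Omega(d\log d)$ is known for exact graph problems such as connectivity [17]. We know of no earlier result giving the optimal risk for sparse inputs over the whole range of memory between the size of the model and the size of the data.

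Our proofs use the pinning lemma of Montanari [18] and Raghavendra and Tan [19], a variant of Eldan's measure decomposition [20], and the I-MMSE identity [21]. The new steps are Lemmas 1 and 4, which turn uncertainty about addresses into loss of dependence, and Lemma 2, which handles repeated passes.

## 3. Reweighted Methods

### 3.1. Problem statement

The true weights $\theta_1,\dots,\theta_d$ are independent with a known, non-degenerate law $\pi$ on a finite set $\mathcal A\subset\mathbb R$. A sparse model corresponds to a large $\pi(0)$. There are $n$ observations, independent given $\theta$, and $n/d\to\alpha\in(0,\infty)$.

Observation $t$ has a tuple of *addresses* $\mathbf i_t=(i_{t1},\dots,i_{tr})$. They are independent of each other and of $\theta$, and each equals $i$ with probability $f_i/d$. The empirical law of the frequencies $f_i$ converges weakly to a law with mean one and finite variance.

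A *learner* reads the observations $p$ times in the same order and keeps $M$ bits between consecutive observations. It knows the model and the time, and it has unlimited computation and free random bits.

A *task* consists of a fixed integer $q$ and a bounded loss $\ell(w,u)$, $u\in\mathcal A^q$. After training, $q$ features are drawn independently, either uniformly or according to the frequencies. The learner sees their indices, chooses a decision $w$ using its final state, and pays the loss at their true weights. Its *risk* is the expected loss. For a law $b$ on $\mathcal A^q$ put
$$\ell^*(b)=\inf_w \mathbb E_{u\sim b}\,\ell(w,u).$$

With $q=1$, tasks include the support error and the $l_0$-penalized error
$$\ell(w,u)=(w-u)^2+\lambda\mathbf 1\{w\ne0\},\qquad w\in\operatorname{conv}(\mathcal A\cup\{0\}).$$
The best decision for the latter is the mean of $b$, set to zero if its modulus is at most $\sqrt\lambda$. This is the final truncation used in [1]. For bounded $r$, the test error of an arbitrary predictor is a task with $q=r$.

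### 3.2. Reweighted Dual Averaging for bounded $r$

Let $r$ be fixed. Besides its addresses, observation $t$ contains a record $y_t$ from a finite set, drawn from an arbitrary fixed kernel $P(y\mid\theta_{i_{t1}},\dots,\theta_{i_{tr}})$. In linear classification, $y_t$ lists the $r$ feature values and the class label.

Each feature holds a dual vector $z_i$ indexed by $\mathcal A$. The primal step is
$$b(z)=\arg\min_b\{\langle z,b\rangle+\mathrm{KL}(b\|\pi)\}\ \propto\ \pi e^{-z}.$$

**Algorithm 1.** Set all $z_i$ and all $g_{t,a}$ to zero. On reading observation $t$:

1. Put $c_a=b(z_{i_{ta}}-g_{t,a})$ for $a=1,\dots,r$.
2. Compute $g'_a(v)=-\log\sum_{u\in\mathcal A^r:\,u_a=v}P(y_t\mid u)\prod_{a'\ne a}c_{a'}(u_{a'})$.
3. Add $g'_a-g_{t,a}$ to $z_{i_{ta}}$ and set $g_{t,a}=g'_a$.

At the end, decide as if the weights were independent with laws $b(z_i)$.

Infinite summands are stored by their count, so that they can be subtracted. If $p=1$, the $g_{t,a}$ need not be kept.

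The reweighting is explicit for $\mathcal A=\{0,1\}$. Let $F_t(w)=-\log\mathbb E\,P(y_t\mid u)$, where the $u_a$ are independent Bernoulli$(w_a)$ variables. At $w_a=c_a(1)$,
$$g'_a(1)-g'_a(0)=\log\frac{1+w_a\,\partial_aF_t}{1-(1-w_a)\,\partial_aF_t}.$$
Thus each component of the gradient enters the dual sum with a positive weight that depends on the iterate.

### 3.3. Analysis for bounded $r$

The optimal risk is defined on a random tree rooted at a feature.

- A feature of frequency $f$ belongs to new observations whose stamps form a Poisson process of rate $rf$ on $[0,\alpha]$. It occupies a uniformly random slot in each, and the other slots hold new features.
- New features have size-biased frequencies. The frequency of the root is plain or size-biased, as in the task.
- Weights are drawn from $\pi$ and records from $P$.

An observation with stamp $\tau$ is read at times $\tau,\tau+\alpha,\dots,\tau+(p-1)\alpha$. The *causal tree* $T_p$ consists of the observations whose path to the root can be read at increasing times. Let $b_p^*$ be the posterior of the root weight given $T_p$ and its records. With independent copies of $b_p^*$, define
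$$R_p=\mathbb E\,\ell^*\big(b_p^{*(1)}\otimes\dots\otimes b_p^{*(q)}\big).$$

**Theorem 1.** *Fix $r$, $P$, $p$ and a task.*

*(i) Every sequence of learners with $M=o(d\log d)$ has $\liminf\mathrm{risk}\ge R_p$.*

*(ii) For every $\varepsilon>0$, Algorithm 1 can be run in $O(d)$ bits with $\limsup\mathrm{risk}\le R_p+\varepsilon$.*

The whole data set occupies $\Theta(d\log d)$ bits. By a diagonal argument, (i) says that beating Algorithm 1 by a fixed margin requires memory equal to a fixed fraction of the data.

The risk $R_p$ is at least the Bayes risk given the entire tree, which is the limiting risk of belief propagation. So no learner with $o(d\log d)$ bits and a fixed number of passes beats belief propagation. Since $P$ is arbitrary, this also applies to pairwise comparisons, noisy parity checks and censored block models.

### 3.4. Reweighted Dual Averaging for growing $r$

Now let $r\to\infty$, $r/d\to0$ and $f_i=1$. The observations are
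$$x_t=\frac1{\sqrt r}\sum_{a=1}^r\epsilon_{ta}\,e_{i_{ta}},\qquad y_t=\operatorname{sign}(\langle x_t,\theta\rangle+\sigma\zeta_t),$$
with independent uniform signs $\epsilon_{ta}$, standard Gaussian $\zeta_t$ and $\sigma>0$. This is a sparse-input version of the synthetic model in Section 4.5 of [1].

Let $\pi_{z,s}(u)\propto\pi(u)e^{zu-su^2/2}$. It is the posterior of $u\sim\pi$ given $z=su+\sqrt s\,\zeta$. Write $v(s)>0$ for the minimum mean squared error of this scalar channel, and $\rho=\mathbb Eu^2$. Define
$$P_v(y\mid\omega)=\Phi\Big(\frac{y\omega}{\sqrt{v+\sigma^2}}\Big),\qquad g_v=\partial_\omega\log P_v,\qquad J(s)=\mathbb E\,g_{v(s)}(y,\omega)^2,$$
where $\omega\sim\mathcal N(0,\rho-v(s))$ and $y\sim P_{v(s)}(\cdot\mid\omega)$. The functions $v$ and $J$ are bounded and Lipschitz.

**Algorithm 2.** Split the stream into $N$ nearly equal consecutive batches. Put $\eta=\alpha/N$, $z^0=0$ and $s_0=0$. With $w_i^k$ the mean of $\pi_{z_i^k,s_k}$, update
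$$z^{k+1}=z^k+\sum_{t\in\text{batch }k+1}g_{v(s_k)}(y_t,\langle x_t,w^k\rangle)\,x_t+\eta J(s_k)w^k,\qquad s_{k+1}=s_k+\eta J(s_k).$$
Round $z$ to multiples of $d^{-2}$ after each addition. At the end, decide using the laws $\pi_{z_i^N,s_N}$, and classify by $\operatorname{sign}\langle x,w^N\rangle$.

This is dual averaging for the loss $-\log P_v$, with a separable regularizer that is reweighted as $s$ grows and recentred at the past iterates. It uses $O(d\log d)$ bits.

### 3.5. Analysis for growing $r$

**Theorem 2.** *Let $s'=J(s)$ with $s(0)=0$, and put $s_*=s(\alpha)$. In the model of Section 3.4, every sequence of one-pass learners with $M=o(dr\log(d/r))$ satisfies*
$$\liminf\mathrm{risk}\ \ge\ \mathbb E\,\ell^*(\pi_{z_1,s_*}\otimes\dots\otimes\pi_{z_q,s_*})$$
*for every task, where $z_1,\dots,z_q$ are independent outputs of the scalar channel at $s_*$. It also satisfies*
$$\liminf\ \mathrm{test\ error}\ \ge\ \mathbb E\,\Phi\Big(-\frac{|\omega|}{\sqrt{v(s_*)+\sigma^2}}\Big),\qquad\omega\sim\mathcal N(0,\rho-v(s_*)).$$
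*Algorithm 2 attains both bounds when $d\to\infty$ and then $N\to\infty$.*

The data set occupies $\Theta(dr\log(d/r))$ bits, so the theorem again covers every vanishing fraction of it. For $r=\sqrt d$, a learner with $d^{3/2}$ bits does no better than one with $O(d\log d)$ bits.

## 4. Worked examples

Take $r=2$, uniform frequencies and a uniform prior on two points.

**Support recovery.** Let $\mathcal A=\{0,1\}$ and $y=\theta_i+\theta_j$. In the tree, each weight is either known or still uniform. An unknown weight stays unknown after an observation exactly when its partner is unknown and different from it. In one pass, the unknown fraction therefore solves $u'=-u(2-u)$ with $u(0)=1$. The optimal support error with $o(d\log d)$ bits is
$$\frac{u(\alpha)}2=\frac1{1+e^{2\alpha}}.$$
A learner that stores the data can simulate arbitrarily many passes. It reaches $u_*/2$, where $u_*\in(0,1)$ solves $u_*=e^{-\alpha(2-u_*)}$. At $\alpha=1$ the two errors are $0.119$ and $0.079$. Hence $o(d\log d)$ in Theorem 1 cannot be replaced by $O(d\log d)$.

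**Pure interactions.** Let $\mathcal A=\{\pm1\}$ and $y=\theta_i\theta_j$. Then $b_p^*=\pi$. For all fixed $\alpha$ and $p$, no learner with $o(d\log d)$ bits predicts a new label asymptotically better than chance. A learner that stores the data does so as soon as $\alpha>1/2$, when the graph of observations has a giant component.

## 5. Conclusion

For random sparse inputs and a known model, discarding the examples has an exact statistical price, and Bayesian reweighting of dual averaging pays no more than that price. Three cases are not covered: reshuffling between passes, several passes with growing $r$, and the trade-off when the memory is a fixed fraction of the data.

## Appendix A

By fixing its random bits, we may take the learner to be deterministic. We write $\mathcal L(\cdot\mid\cdot)$ for a conditional law and $\|\cdot\|$ for the $l_1$ distance between laws. Both appendices use three standard facts.

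- **(F1)** $\mathrm{KL}(Q'\|Q)\ge\mathbb E_{Q'}\log Z-(\mathbb E_QZ-1)$ for $Z\ge0$.
- **(F2)** If $Q$ is a product over disjoint groups $S$ of coordinates, then $\mathrm{KL}(Q'\|Q)\ge\frac12\sum_S\|Q'_S-Q_S\|^2$.
- **(F3)** If $Q$ is determined by $\mathcal F$, then conditioning also on $\mathcal P$ increases $\mathbb E\,\mathrm{KL}(\mathcal L(\theta\mid\mathcal F)\|Q)$ by exactly $I(\theta;\mathcal P\mid\mathcal F)$.

### Proof of Theorem 1(ii)

The expected number of observations of $T_p$ at depth $h$ is at most $(Cp\alpha)^h/h!$. Indeed, their reading times must be ordered, and the size-biased frequency has finite mean. So $T_p$ is almost surely finite.

By the usual Poisson exploration, the fixed-depth neighbourhoods of $q$ random features converge to independent copies of the tree. Observation $t$ receives the stamp $t/d$. The final value of $z_i$ depends only on observations joined to $i$ by a chain that is read at increasing times. On a tree, Algorithm 1 performs the sum-product recursion over exactly these observations, and so returns $b_p^*$. Its risk therefore tends to $R_p$.

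The registers take countably many values on finite causal trees. Restrict them to a large finite set, with an overflow symbol that propagates through computations. The limiting probability that an overflow reaches a queried feature can be made arbitrarily small. There are $d+rn$ registers, so the memory is $O(d)$. □

### Proof of Theorem 1(i)

The first lemma says that a hard-to-guess tuple of addresses cannot point at dependent coordinates.

**Lemma 1.** *Let $\beta\in\Sigma^d$, $\mathcal F$ and $\xi$ be finite-valued random variables, where $\xi$ determines a tuple $\mathbf i\in[d]^r$. Let $Z:\Sigma^r\to[0,C_0]$ be determined by $(\mathcal F,\xi)$, with $Z(\beta_{\mathbf i})>0$. Put $\Delta=r\log d-H(\mathbf i\mid\mathcal F)$.*

*There is a variable $\mathcal P$, consisting of at most $\sqrt d$ positions chosen independently of everything else and the entries of $\beta$ there, such that*
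$$I(\beta;\xi\mid\mathcal F)\ge\mathbb E\log Z(\beta_{\mathbf i})-\mathbb E(\bar Z-1)-C\,\frac{\Delta+1}{\log d}.$$
*Here $\nu=\mathcal L(\beta\mid\mathcal F,\mathcal P)$, $\bar Z$ is the mean of $Z$ under the product of marginals $\nu_{i_1}\otimes\dots\otimes\nu_{i_r}$, and $C$ depends only on $r$, $|\Sigma|$ and $C_0$.*

**Proof.** We may assume $I(\beta;\xi\mid\mathcal F)\le\log C_0+1$, since the right side never exceeds this number.

Let $K=\lceil\sqrt d\rceil$. Choose a uniform number in $\{0,\dots,K-1\}$, and take that many independent uniform positions. Apply the chain rule to the information that successive revealed entries give about $\beta_i$. This yields the pinning inequality [18, 19]
$$\sum_{i,j}I(\beta_i;\beta_j\mid\mathcal F,\mathcal P)\le d^2\log|\Sigma|/K.$$
Let $\Gamma$ be the covariance matrix under $\nu$ of the indicators $\mathbf 1\{\beta_i=u\}$. Pinsker's inequality gives $\mathbb E\|\Gamma\|_F^2\le Cd^{3/2}$, so $\mathbb E\|\Gamma\|_{op}\le Cd^{3/4}$. For every function $\varphi$ with $|\varphi|\le1$, Cauchy–Schwarz gives
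$$\sum_{i,u}|\mathrm{Cov}_\nu(\varphi,\mathbf 1\{\beta_i=u\})|^2\le\|\Gamma\|_{op}.\tag{1}$$

For a tuple $S$ of length less than $r$, put $\delta(S,i)=\|\nu_{S,i}-\nu_S\otimes\nu_i\|$. Applying (1) to the indicators of the values of $\beta_S$ gives $\sum_i\delta(S,i)^2\le C\|\Gamma\|_{op}$ for all $S$ at once. The list
$$\Lambda_a=\{i:\ \delta((i_1,\dots,i_{a-1}),i)>d^{-1/16}\}$$
therefore has $\mathbb E|\Lambda_a|\le Cd^{7/8}$. It is determined by $\mathcal F$, $\mathcal P$ and $i_1,\dots,i_{a-1}$.

Let $\gamma_a=\mathbb P(i_a\in\Lambda_a)$. Describing $i_a$ by first saying whether it is in the list, and using Jensen's inequality, we get
$$H(i_a\mid\mathcal F,\mathcal P,i_{<a})\le\log2+\gamma_a\log\frac{\mathbb E|\Lambda_a|}{\gamma_a}+(1-\gamma_a)\log d\le\Big(1-\frac{\gamma_a}8\Big)\log d+C.$$
On the other hand, $H(\mathbf i\mid\mathcal F,\mathcal P)\ge H(\mathbf i\mid\mathcal F)-I(\beta;\xi\mid\mathcal F)\ge r\log d-\Delta-C$. Hence $\sum_a\gamma_a\le C(\Delta+1)/\log d$. Telescoping over $a$,
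$$\mathbb E\,\|\nu_{\mathbf i}-\nu_{i_1}\otimes\dots\otimes\nu_{i_r}\|\le rd^{-1/16}+2\sum_a\gamma_a\le C\,\frac{\Delta+1}{\log d}.$$

Finally, $I(\beta;\xi\mid\mathcal F)\ge I(\beta;\xi\mid\mathcal F,\mathcal P)$, because $\mathcal P$ is a function of $\beta$ and independent randomness. Apply (F1) with $Q'=\mathcal L(\beta\mid\mathcal F,\mathcal P,\xi)$ and $Q=\nu$, and use the last display. □

**A reference procedure.** Fix $N\ge2$ and split the stream into $N$ nearly equal consecutive blocks. Constants in the rest of this appendix may depend on $N$ and $p$.

Call an observation *clean* if its addresses are distinct and occur nowhere else in its block. A feature is *exposed* in block $j$ if it occurs in an unclean observation of that block. Let $D_j$ consist of block $j$ and the true weights of its exposed features. The $D_j$ are independent given $\theta$.

The procedure keeps functions $L_{j,i}$ on $\mathcal A$, initially equal to one. Visit $k\in\{1,\dots,pN\}$ reads the block $j\equiv k\pmod N$. It forms the laws $c_i\propto\pi\prod_{j'\ne j}L_{j',i}$ and sets
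$$L_{j,i}(v)=\begin{cases}\sum_{u:\,u_a=v}P(y_t\mid u)\prod_{a'\ne a}c_{i_{ta'}}(u_{a'})&\text{if } i=i_{ta}\text{ for a clean }t\text{ in block }j,\\ \mathbf 1\{v=\theta_i\}&\text{if }i\text{ is exposed in block }j,\\ 1&\text{otherwise.}\end{cases}$$
Let $b_i^k\propto c_iL_{j,i}$ and $b^k=\bigotimes_ib_i^k$, with $b^0=\pi^{\otimes d}$. For clean $t$ let
$$\mu_t(u)\propto P(y_t\mid u)\prod_ac_{i_{ta}}(u_a).$$
Its marginals are the $b^k_{i_{ta}}$. Let $\mu^k$ be the product of these $\mu_t$ and of the $b_i^k$ for all remaining features.

By induction on $k$, all these local functions belong to a finite set independent of $d$. Their supports always contain the true weights and can only shrink with time.

The *transcript* $\Pi_k$ records the following for each of the first $k$ visits:

- the state of the learner at the end of the visit;
- all functions $L_{j,i}$;
- the record $y_t$ and the clean flag of each observation in the block.

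Then $H(\Pi_k)=o(d\log d)$. Each increment of the transcript is a function of its past and of one $D_j$. So each value of $\Pi_k$ imposes separate conditions on $D_1,\dots,D_N$, and
$$D_1,\dots,D_N\ \text{ are independent given }(\theta,\Pi_k).\tag{2}$$
With $j$ the block of visit $k$, define
$$A_k=\mathbb E\,\mathrm{KL}(\mathcal L(\theta\mid\Pi_k)\|b^k),\qquad B_k=\mathbb E\,\mathrm{KL}(\mathcal L(\theta\mid\Pi_k,D_j)\|\mu^k).$$

**Lemma 2.** *$A_k=o(d)$ and $B_k=o(d)$ for all $1\le k\le pN$.*

**Proof.** Fix a visit $k^\circ$, and mark its transcript and laws by $\circ$. Let its block $j$ have $m$ observations. For clean $t$ put $G_t=\mu_t^\circ/\bigotimes_ab^\circ_{i_{ta}}$, with $0/0=0$. For other $t$ put $G_t=1$. Extend $G_t$ multilinearly to laws on $\mathcal A$:
$$Z_t(\beta_1,\dots,\beta_r)=\sum_uG_t(u)\prod_a\beta_a(u_a).$$
Suppose $\beta_a\ll b^\circ_{i_{ta}}$ for every $a$, and expand $Z_t$ around $b^\circ$. The constant term is one. The linear terms vanish because $\mu_t^\circ$ has marginals $b^\circ_{i_{ta}}$. Hence
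$$|Z_t(\beta_1,\dots,\beta_r)-1|\le C\sum_a\|\beta_a-b^\circ_{i_{ta}}\|^2.\tag{3}$$

List the block in an independent, uniformly random order $t_0,\dots,t_{m-1}$. Put
$$\xi_l=(t_l,\mathbf i_{t_l}),\qquad\mathcal E_l=(\xi_0,\dots,\xi_{l-1}),\qquad\mathcal F_l=(\Pi^\circ,\mathcal E_l).$$
Let $U_l$ be the set of features outside the clean observations in $\mathcal E_l$.

The frequencies are uniformly integrable, so one address has entropy $(1-o(1))\log d$. By the chain rule, the numbers $\Delta_l=r\log d-H(\mathbf i_{t_l}\mid\mathcal F_l)$ satisfy
$$\sum_l\Delta_l\le H(\Pi^\circ)+o(d\log d)=o(d\log d).$$

Let $\beta=(\beta_i)$ be random laws $\beta_i\ll b_i^\circ$ from a fixed finite set, determined by $\theta$ and the data. Write $Z_t(\beta)$ for $Z_t(\beta_{\mathbf i_t})$. Apply Lemma 1 at step $l$, and put $\bar\beta_i=\mathbb E[\beta_i\mid\mathcal F_l,\mathcal P]$. By multilinearity, $\bar Z=Z_{t_l}(\bar\beta)$.

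Given $\theta$, the data, $\mathcal E_l$ and $\mathcal P$, the index $t_l$ is uniform among $m-l$ observations. The clean ones among them have disjoint features, all in $U_l$. So (3) gives
$$I(\beta;\xi_l\mid\mathcal F_l)\ge\mathbb E\log Z_{t_l}(\beta)-\delta_l-C\min\Big\{1,\ \frac{\mathbb E\sum_{i\in U_l}\|\bar\beta_i-b_i^\circ\|^2}{m-l}\Big\},\tag{4}$$
where $\delta_l\ge0$ and $\sum_l\delta_l=o(d)$.

*Step 1: forgetting a block.* Consider the probability measures $\nu_l^\circ=b^\circ\prod_{l'<l}G_{t_{l'}}$, and put
$$e_l^\circ=\mathbb E\,\mathrm{KL}(\mathcal L(\theta\mid\mathcal F_l)\|\nu_l^\circ).$$
Then $e_0^\circ=A_{k^\circ}$. Also $e_m^\circ=B_{k^\circ}$, because $\Pi^\circ$ contains the records and the exposed weights. We claim that
$$B_{k^\circ}=o(d)\ \Longrightarrow\ \max_l e_l^\circ=o(d).\tag{5}$$
By definition,
$$e^\circ_{l+1}-e^\circ_l=I(\theta;\xi_l\mid\mathcal F_l)-\mathbb E\log G_{t_l}(\theta).\tag{6}$$
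In (4) let $\beta_i$ be the point mass at $\theta_i$. Then $Z_t(\beta)=G_t(\theta)$ and $\bar\beta_i=\mathcal L(\theta_i\mid\mathcal F_l,\mathcal P)$.

The measure $\nu_m^\circ$ has marginals $b_i^\circ$, and each of its factors involves at most $r$ features. Pass from $\mathcal F_l$ to $\mathcal F_m$ by Jensen's inequality, and then use (F2) and (F3). This gives
$$\mathbb E\sum_i\|\bar\beta_i-b^\circ_i\|^2\le2r(e_m^\circ+C\sqrt d)=o(d)$$
uniformly in $l$. The error terms in (4) therefore sum to $o(d)$. Summing (6) from $l$ to $m-1$ proves (5).

*Step 2: reading a block for the first time.* If $k\le N$, the block is independent of $\Pi_{k-1}$ given $\theta$. Moreover $\mu^k$ is its exact Bayes update of the prior $b^{k-1}$. By the chain rule, the expected divergence between two posteriors is at most the divergence between their priors. Hence $B_k\le A_{k-1}$.

*Step 3: reading a block again.* Let $k=k^\circ+N$, and suppose that $A_{k-1}$ and $B_{k^\circ}$ are $o(d)$. Write $\Pi=\Pi_{k-1}$ and $b=b^{k-1}$. Define
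$$\nu_l=b\prod_{l'<l}\frac{G_{t_{l'}}}{Z_{t_{l'}}(b)},\qquad e_l=\mathbb E\,\mathrm{KL}(\mathcal L(\theta\mid\Pi,\mathcal E_l)\|\nu_l).$$
The functions $L_{j,i}$ have not changed since visit $k^\circ$. So $b_i/b_i^\circ$ is proportional to $c_i/c_i^\circ$ on the support of $b_i^\circ$, where $c_i$ is formed at visit $k$. Since supports only shrink, it follows that $\nu_m=\mu^k$. Thus $e_0=A_{k-1}$ and $e_m=B_k$.

The transcript $\Pi$ is a function of $\Pi^\circ$ and the other blocks. By (2), $I(\Pi;\xi_l\mid\theta,\mathcal F_l)=0$. Therefore
$$I(\theta;\xi_l\mid\Pi,\mathcal E_l)=I(\theta;\xi_l\mid\mathcal F_l)-I(\Pi;\xi_l\mid\mathcal F_l).$$
Together with (6), this yields
$$e_{l+1}-e_l=e^\circ_{l+1}-e^\circ_l+\mathbb E\log Z_{t_l}(b)-I(\Pi;\xi_l\mid\mathcal F_l).\tag{7}$$

Now use (4) with $\beta_i=b_i$, which is a function of $\Pi$. Here $\mathcal P$ is a function of $\Pi$ and independent randomness, so
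$$\bar\beta_i-b_i^\circ=\mathbb E\big[b_i-\mathcal L(\theta_i\mid\Pi,\mathcal E_l)\ \big|\ \mathcal F_l,\mathcal P\big]+\big(\mathcal L(\theta_i\mid\mathcal F_l,\mathcal P)-b_i^\circ\big).$$
For $i\in U_l$, the law $b_i$ is a factor of $\nu_l$ and $b_i^\circ$ is a factor of $\nu_l^\circ$. By (F2), (F3) and (5),
$$\mathbb E\sum_{i\in U_l}\|\bar\beta_i-b_i^\circ\|^2\le4e_l+4(e_l^\circ+C\sqrt d)=4e_l+o(d).$$
Summing (7) gives, uniformly in $l$,
$$e_l\le o(d)+C\sum_{l'<l}\min\Big\{1,\frac{e_{l'}+o(d)}{m-l'}\Big\}.$$
Fix $\varepsilon>0$. Gronwall's inequality gives $e_l=o(d)$ uniformly for $l\le(1-\varepsilon)m$. The remaining terms add at most $C(\varepsilon m+1)$. Since $\varepsilon$ is arbitrary, $B_k=e_m=o(d)$.

We have $A_0=0$. At each visit, Step 2 or Step 3 gives $B_k=o(d)$, and Step 1 then gives $A_k=o(d)$. □

**End of the proof.** The final state of the learner is part of $\Pi_{pN}$. Apply (F2) to a random partition of the features into groups of size $q$, with one remainder group. By Lemma 2, the posterior of $q$ uniform features given $\Pi_{pN}$ is at expected distance $o(1)$ from the product of their $b_i^{pN}$. Uniform integrability extends this to features drawn according to the frequencies. Since $\ell^*$ is Lipschitz,
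$$\mathrm{risk}\ge\mathbb E\,\ell^*\big(b^{pN}_{i_1}\otimes\dots\otimes b^{pN}_{i_q}\big)-o(1).$$

Suppose that every observation joined to $i$ by a chain read at increasing times is clean. Then the reference procedure and Algorithm 1 perform the same updates along these chains, so $b_i^{pN}=b(z_i)$.

In the limiting tree, this supposition fails only if an observation of $T_p$ shares a feature with another observation in the same block. The probability of that event tends to zero as $N\to\infty$, because $T_p$ is finite, degrees are finite and stamps are distinct. Letting $d\to\infty$ and then $N\to\infty$ proves $\liminf\mathrm{risk}\ge R_p$. □

## Appendix B

### Proof of Theorem 2

Constants $C$ in this appendix do not depend on $N$. All $s_k$ lie in a fixed compact interval, so $v(s_k)$ is bounded away from zero. Also $s_N\to s_*$ as $N\to\infty$.

For an observation in batch $k+1$, write $h=\langle x,\theta\rangle$, $\omega=\langle x,w^k\rangle$, $v=v(s_k)$, $J=J(s_k)$ and $g=g_v(y,\omega)$. The variables $h$ and $\omega$ are uniformly sub-Gaussian, and $|g|\le C(1+|\omega|)$.

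**Lemma 3.** *For each $k$, the empirical law of $(\theta_i,z_i^k)$ converges weakly in probability to the law of $(u,s_ku+\sqrt{s_k}\zeta)$. The second moments of the $z_i^k$ are bounded uniformly in $i$ and $d$.*

**Proof.** Assume the statement for $k$ and condition on $(\theta,z^k)$. The central limit theorem over the $r$ slots shows that $\omega$ and $h-\omega$ converge to independent centred Gaussians of variances $\rho-v$ and $v$.

Put $\bar g(h,\omega)=\sum_y\Phi(yh/\sigma)g_v(y,\omega)$. In the limit, the Fisher information identities give $\mathbb E\,\partial_h\bar g=J$ and $\mathbb E\,\partial_\omega\bar g=-J$. Condition on one slot having address $i$ and expand in its sign. This gives
$$\mathbb E[gx_i]=\frac{J(\theta_i-w_i^k)+o(1)}d.$$
Conditioning on the numbers of slots with addresses $i$ and $j\ne i$, and using $r/d\to0$, gives
$$\mathbb E[g^2x_i^2]=\frac{J+o(1)}d,\qquad\mathbb E[g^2|x_ix_j|]=O\Big(\frac r{d^2}\Big),\qquad\mathbb E[g^4x_i^4]=O\Big(\frac1{rd}\Big).$$
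These estimates are uniform in $i$ and $j$, and the accumulated rounding error is $O(1/d)$.

By Lyapunov's theorem, the increments of $z_i$ and $z_j$ are asymptotically independent, with laws $\mathcal N(\eta J\theta_i,\eta J)$ and $\mathcal N(\eta J\theta_j,\eta J)$. Chebyshev's inequality gives the empirical convergence. The first two moments of $gx_i$ are $O(1/d)$ for all bounded $\theta$ and $w^k$, which gives the moment bound. □

Lemma 3 and the central limit theorem for a new input show that Algorithm 2 attains both stated values. For the lower bounds we need a replacement for Lemma 1. Let $X=(\mathbf 1\{\theta_i=u\})_{i,u}$.

**Lemma 4.** *Let $\nu=\mathcal L(\theta\mid\mathcal H)$, and suppose that $\|\mathrm{Cov}_\nu X\|_{op}\le K$ for a constant $K$. Let $x$ be an input whose signs are determined by $\mathcal H$. Suppose that its address tuple $\mathbf i$ is unconditionally uniform and satisfies*
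$$\Delta=r\log d-H(\mathbf i\mid\mathcal H)=o(r\log(d/r)).$$
*Put $V=\frac1r\sum_a\mathrm{Var}_\nu(\theta_{i_a})$. Holding $x$ fixed, consider the law of $\langle x,\theta'\rangle$ for $\theta'\sim\nu$. Its expected bounded-Lipschitz distance from $\mathcal N(\langle x,\mathbb E_\nu\theta\rangle,V)$ tends to zero.*

**Proof.** Fix $\tau\in\mathbb R$ and $\delta>0$, and write $\tilde\theta=\theta'-\mathbb E_\nu\theta$. Starting from $S_0=0$, define $\varphi_a=\exp(\sqrt{-1}\,\tau S_a)$ and
$$\Lambda_a=\Big\{i:\ \sum_u|\mathrm{Cov}_\nu(\varphi_{a-1},X_{i,u})|>\delta/\sqrt r\Big\}.$$
If $i_a\notin\Lambda_a$, set $S_a=S_{a-1}+\epsilon_a\tilde\theta_{i_a}/\sqrt r$. Otherwise *skip* the slot and set $S_a=S_{a-1}$.

By (1), $|\Lambda_a|\le CKr/\delta^2$. The list is determined by $\mathcal H$ and the earlier addresses. The entropy argument of Lemma 1 shows that the number $W$ of skipped slots satisfies
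$$\mathbb EW\le\frac{\Delta+r\log2}{\log(d\delta^2/(CKr))}=o(r).$$

For a slot that is not skipped, Taylor expansion gives
$$\mathbb E_\nu\varphi_a=\Big(1-\frac{\tau^2\mathrm{Var}_\nu(\theta_{i_a})}{2r}\Big)\mathbb E_\nu\varphi_{a-1}+O_\tau\big(\delta/r+r^{-3/2}\big).$$
Hence $|\mathbb E_\nu\varphi_r-e^{-\tau^2V/2}|\le C_\tau(\delta+r^{-1/2}+W/r)$.

The skipped slots contribute $\nu$-variance at most $CK(W+W')/r$, where $W'$ counts ordered pairs of distinct slots with equal addresses. We have $\mathbb EW'\le r^2/d=o(r)$.

Since $\delta$ is arbitrary, the characteristic functions of the two centred laws differ by $o(1)$ in mean for every $\tau$. Their expected variances are bounded. Smoothing by a small Gaussian and Fourier inversion give the claim. □

**Bounding the covariance.** Given any conditioning $\mathcal F$ and $K\ge1$, repeat the following operation. If the current conditional covariance of $X$ has an eigenvalue $\gamma>K$, reveal the projection of $X$ on its eigenvector plus independent standard Gaussian noise.

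The best linear estimator shows that this lowers the expected trace by at least $\gamma^2/(1+\gamma)\ge\gamma/2$. The information revealed is at most $\frac12\log(1+\gamma)$. The initial trace is at most $d$, so the process stops almost surely. Its history $\mathcal P$ satisfies
$$\|\mathrm{Cov}(X\mid\mathcal F,\mathcal P)\|_{op}\le K,\qquad I(\theta;\mathcal P\mid\mathcal F)\le d\,\frac{\log(1+K)}K\le\eta d,\tag{8}$$
where we choose $K=K(\eta)$ large enough.

**The information in one batch.** Let $\Pi_k$ contain the states of the learner and of Algorithm 2 after each of the first $k$ batches, together with all signs and labels of those batches. Then $H(\Pi_k)=o(dr\log(d/r))$.

Let $\iota(s)$ be the mutual information of the scalar channel. The I-MMSE identity [21] states that $\iota'=v/2$. By Lemma 3,
$$\mathbb E\,\mathrm{KL}\Big(\mathcal L(\theta\mid\Pi_k)\,\Big\|\bigotimes_i\pi_{z_i^k,s_k}\Big)=I(\theta;\Pi_k)-d\,\iota(s_k)+o(d).\tag{9}$$
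Put $u_k=\eta+\limsup_d I(\theta;\Pi_k)/d-\iota(s_k)$. Then $u_0=\eta$ and $u_k\ge\eta$.

Let $D$ be batch $k+1$, of size $m$. Since $\Pi_{k+1}$ is a function of $(\Pi_k,D)$,
$$I(\theta;\Pi_{k+1})-I(\theta;\Pi_k)=I(\theta;D\mid\Pi_k)-I(\theta;D\mid\Pi_{k+1}).\tag{10}$$
Both terms on the right are at most $m\log2$. Define
$$G(h)=\frac{\Phi(yh/\sigma)}{P_v(y\mid\omega)}\exp\Big(-g(h-\omega)+\frac{vg^2}2\Big).$$
Compare the labels with independent labels drawn from $P_v(\cdot\mid\omega)$. Since $\mathbb E[g(h-\omega)]\to vJ$ and $\mathbb Eg^2\to J$, this gives
$$I(\theta;D\mid\Pi_k)\le m\,\mathbb E\log\frac{\Phi(yh/\sigma)}{P_v(y\mid\omega)}=m\Big(\mathbb E\log G(h)+\frac{vJ}2+o(1)\Big).\tag{11}$$

We will show that the term $\mathbb E\log G(h)$ is forgotten. For any $c\in\mathbb R$, Gaussian tilting and concavity of $\log P_v(y\mid\cdot)$ give
$$\mathbb E_{h'\sim\mathcal N(c,v)}G(h')=\frac{P_v(y\mid c-vg)}{P_v(y\mid\omega)}\,e^{-g(c-vg-\omega)}\le1.$$
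Comparing Gaussian densities, we obtain
$$\mathbb E_{h'\sim\mathcal N(c,V)}G(h')\le\sqrt{v/V}\qquad(0<V\le v).\tag{12}$$

Reveal $D$ in random order as in Appendix A, now with $\mathcal F_l=(\Pi_{k+1},\mathcal E_l)$. At each step take $\mathcal P$ from (8), and let $\nu=\mathcal L(\theta\mid\mathcal F_l,\mathcal P)$. Conditioning also on $t_l$ does not change $\nu$.

With $\mathcal H=(\mathcal F_l,\mathcal P,t_l)$, the deficiencies $\Delta$ of Lemma 4 sum over $l$ to at most
$$H(\Pi_{k+1})+\sum_lI(\theta;\xi_l\mid\mathcal F_l)\le H(\Pi_{k+1})+m\log2.$$
So Lemma 4 applies at all but $o(m)$ steps. In the next two paragraphs, expectations include an average over $l$.

*The variance $V$.* We have
$$\mathbb E\sup_{\chi\in[0,1]^d}\ \sum_{t}\Big|\frac1r\sum_a\chi_{i_{ta}}-\frac1d\sum_i\chi_i\Big|=O(d/\sqrt r),$$
because the supremum is a maximum of $2^{d+m}$ centred sub-Gaussian variables with variance proxy $m/r$. The order is random, so $V$ is within $o(1)$ in mean of
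$$\frac1d\sum_i\mathrm{Var}_\nu(\theta_i)=\frac1d\,\mathbb E_\nu\|\theta-w^k\|_2^2-\frac1d\|\mathbb E_\nu\theta-w^k\|_2^2.$$
The first term tends to $v$ in $L^1$ by Lemma 3. The second has mean at most $Cu_k+o(1)$, by (F2), (F3), (8), (9) and $I(\theta;D\mid\Pi_k)\le m\log2$. Consequently
$$\mathbb E(V-v)_+=o(1),\qquad\mathbb E(v-V)_+\le Cu_k+o(1).\tag{13}$$

*The test function.* Fix $R>1$. Let $Z=\min\{G,R\}$ if $|\omega|\le R$ and $V\ge v/2$, and let $Z=1$ otherwise. These functions are bounded and Lipschitz, uniformly for fixed $R$. Lemma 4, (12) and (13) give
$$\mathbb E\big[\mathbb E_{\theta'\sim\nu}Z(\langle x,\theta'\rangle)-1\big]\le Cu_k+o(1),$$
with $C$ independent of $R$.

The variable $|\log G(h)|\le C(1+h^2+\omega^2)$ has uniform exponential tails. Its integral over an event of probability $u$ is therefore at most $C\phi(u)$, where $\phi(u)=u\log(e+1/u)$ is increasing and concave. By (13), $\mathbb P(V<v/2)\le Cu_k+o(1)$. Hence
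$$\mathbb E\log Z(h)\ge\mathbb E\log G(h)-C\phi(u_k)-\varepsilon_R-o(1),$$
where $\varepsilon_R\to0$ as $R\to\infty$.

As in Lemma 1, $I(\theta;\xi_l\mid\mathcal F_l)\ge I(\theta;\xi_l\mid\mathcal F_l,\mathcal P)$. Apply (F1) to the latter, sum over $l$, and let $R\to\infty$ after $d\to\infty$. This yields
$$I(\theta;D\mid\Pi_{k+1})\ge m\big(\mathbb E\log G(h)-C\phi(u_k)-o(1)\big).\tag{14}$$

**End of the proof.** We have $\iota(s_{k+1})-\iota(s_k)=\eta vJ/2+O(\eta^2)$. So (10), (11) and (14) give
$$u_{k+1}\le u_k+C\eta\,\phi(u_k).$$
It follows that $\int_\eta^{u_N}du/\phi(u)\le C\alpha$. The integral of $1/\phi$ diverges at zero, so $u_N\to0$ as $N\to\infty$.

By (9) and (F2), the posterior of $q$ uniform features given $\Pi_N$ is at expected distance at most $C\sqrt{qu_N}+o(1)$ from the product of their laws $\pi_{z_i^N,s_N}$. Lemma 3 and $s_N\to s_*$ now give the lower bound for every task.

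For the test error, give the predictor $\Pi_N$ and a variable $\mathcal P$ from (8), and let $\nu$ be the resulting posterior. A new input is independent of $\nu$, so Lemma 4 applies with $\Delta=0$. The conditional probability of a positive label is therefore within $o(1)$ in mean of
$$\Phi\big(\langle x,\mathbb E_\nu\theta\rangle/\sqrt{V+\sigma^2}\big).$$
As in (13), both $\mathbb E\langle x,\mathbb E_\nu\theta-w^N\rangle^2$ and $\mathbb E|V-v(s_N)|$ are at most $Cu_N+o(1)$. Finally, $\langle x,w^N\rangle$ converges in law to $\mathcal N(0,\rho-v(s_N))$. Letting $d\to\infty$ and then $N\to\infty$, the Bayes error of this better-informed predictor tends to the stated value. □
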